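# Path Counts, Support Tests, and the Maximal VC Dimension of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest VC dimension $d(W,L)$ of a ReLU network with $W$ parameters and $L$ layers has order $WL\log W$ unless the network is extremely deep, but the known upper and lower bounds have different leading terms. This paper determines the leading term:
$$d(W,L)=(1+o(1))\,\lfloor L/2\rfloor\, W\log_2 W\qquad\text{for }2\le L\le W^{o(1)}.$$
The upper bound comes from an inequality that holds for every architecture. If the graph has $P$ paths from its first layer to its output, the VC dimension is at most $W\big(\sqrt{\log_2P}+O(\sqrt{L\log 2L})\big)^2$, whatever the number of units. The proof compresses an activation pattern to at most $W$ "support tests" and then compresses the ancestors of those tests recursively. The same inequality gives the leading term for deep networks of restricted fan-in.

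## I. INTRODUCTION

The VC dimension of a class of classifiers governs how many samples are needed to learn it. For neural networks it also measures storage: it is the size of the largest input set on which the weights can encode every labeling. It is therefore natural to ask how large it can be for a given number of parameters and layers.

Bartlett, Harvey, Liaw and Mehrabian [1] studied this maximum, $d(W,L)$, and proved
$$c\,WL\log(W/L)\le d(W,L)\le C\,WL\log W .$$
In units of $W\log_2W$, and for $L=W^{o(1)}$, their construction achieves about $L/5$ and their upper bound is about $L$. This leaves open how many labels an additional layer lets each weight store.

Improving the construction cannot by itself settle the question, because the upper bound turns out not to be sharp. That bound charges each layer for the logarithm of its width, and a sparse network can have $W^{1-o(1)}$ units in every layer. We show that the product of the widths can be replaced by the number of paths through the network, which is at most $W^{\lfloor L/2\rfloor}$.

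The contributions are as follows.

1. We determine $d(W,L)$ up to a factor $1+o(1)$ at every depth $2\le L\le W^{o(1)}$ (Theorem 1). In particular, $2j+1$ layers are asymptotically no better than $2j$.
2. We bound the growth function and VC dimension of every piecewise linear architecture by its number of paths, with the optimal leading constant (Theorem 2).
3. For deep networks of fan-in $F\le\sqrt W$, we show that the maximum is $(1+o(1))WL\log_2F$ under the conditions of Corollary 1. When $F=W^{o(1)}$, this improves the bound of [1] by an unbounded factor.

## II. RELATED WORK

For threshold networks, Baum and Haussler [2] proved an $O(W\log W)$ upper bound, and Maass [3] and Sakurai [4] gave lower bounds of the same order. For piecewise polynomial activations, Goldberg and Jerrum [5] applied Warren's bound on sign patterns of polynomials [6]. Bartlett, Maiorov and Meir [7] applied it one layer at a time, and [1] refined their argument to obtain the best previous upper bound that we know of.

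Lower bounds that grow with depth use the bit extraction technique of [7]. We implement it with the sawtooth maps of Montúfar et al. [8] and Telgarsky [9], and for odd $L$ our construction is a direct combination of these ideas. For even $L$ we also store information in the choice of which first-layer unit serves which input, a principle that goes back to [3], [4]. The work in that case is to lose only a $1+o(1)$ factor and to make the two kinds of storage add.

Paths appear in norm-based capacity bounds [10] and in depth lower bounds [11]. They are counted in [1] to bound the number of breakpoints of a network with one real input, which limits bit extraction. Theorem 2 shows that the path count limits every method of shattering.

Snyder and Vishwanath [12] describe a max-margin network by its support vectors, their activation states, and an index into a finite list. Lemma 1 uses a description of this form without any margin assumption. Its proof uses the standard device of passing to a maximal set of tight constraints, as in [6]. The geometric sequence of scales in Lemma 2 is reminiscent of Chazelle's hierarchical cuttings [13]. The main new ingredient is the weighted recursion in that lemma.

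## III. ON NETWORKS AS SYSTEMS OF POLYNOMIAL TESTS

### A. Notation and Setting

Logarithms are base $2$, $[n]=\{1,\dots,n\}$, and $\sigma(z)=\max\{z,0\}$.

As in [1], an *architecture* is a directed acyclic graph with one sink, the output. Its sources are inputs and its other vertices are *units*. Each edge has a weight and each unit has a bias. Together they form the parameter vector $\theta\in\mathbb R^W$. The *layer* $l(v)$ of a unit is the length of a longest path from an input to $v$, and the depth is the layer of the output.

The pre-activation $z_v$ of a unit is its bias plus the weighted sum of its incoming values. A hidden unit emits $\psi(z_v)$, and the predicted label is $\mathbf 1[z_{\rm out}>0]$. The activation $\psi$ has *$p$ breakpoints*, $p\ge1$, if $\mathbb R$ can be partitioned into $p+1$ intervals on each of which $\psi$ is affine. Continuity is not required.

The growth function $\Pi(m)$ is the largest number of labelings realized on $m$ inputs, and the VC dimension is the largest $m$ with $\Pi(m)=2^m$. Let $d(W,L)$ be the largest VC dimension of a ReLU architecture with at most $W$ parameters and depth at most $L$. Let $d_p(W,L)$ be the same maximum over all activations with $p$ breakpoints.

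Define
$$P_v=1\ \text{ if }l(v)=1,\qquad P_v=\sum_{\text{units }u\to v}P_u\ \text{ otherwise}.$$
Then $P=P_{\rm out}$ is the number of directed paths from a first-layer unit to the output.

### B. A Polynomial Description of the Network

Fix inputs $x_1,\dots,x_m$. The affine piece of $\psi$ used at $z$ is determined by $p$ comparisons of the form $\eta_k(z-t_k)>0$, with $\eta_k\in\{\pm1\}$. The output unit makes the single comparison $z>0$.

A *test* consists of a sample, a unit, and one comparison made at that unit. Let $\mathcal A$ be the set of tests. Write $b\prec a$ if the two tests concern the same sample and the unit of $b$ is a proper ancestor of the unit of $a$. For $J\subseteq\mathcal A$, put
$$J^-=\{b:\ b\prec a\text{ for some }a\in J\}.$$
A set $B$ is *closed* if $B^-\subseteq B$. By transitivity, $J^-$ is closed.

A *pattern* $\tau$ assigns outcomes $\pm1$ to tests, with $+1$ meaning that the comparison holds. Given $\tau$, replace each activation by the affine piece that $\tau$ designates. If the outcomes at a unit contradict one another, use a fixed default piece. The quantity $\eta_k(z-t_k)$ examined by test $a$ then becomes a polynomial $g_a^\tau(\theta)$. It has degree at most the depth, and it depends on $\tau$ only through the restriction of $\tau$ to $\{a\}^-$.

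If $\tau$ is the pattern actually produced by $\theta$, induction over the layers shows that $\tau_a=+1$ exactly when $g_a^\tau(\theta)>0$.

### C. General Position

Choose one parameter vector for each pattern that actually occurs. Let $\delta>0$ be smaller than all the positive values $g_a^\tau(\theta)$ at these finitely many pairs $(\tau,\theta)$. For $\varepsilon\in(0,\delta)^{\mathcal A}$, put
$$f_a^\tau=g_a^\tau-\varepsilon_a .$$
Each chosen pair satisfies $\tau_af_a^\tau(\theta)>0$ for every $a$.

The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. There are finitely many patterns and finitely many sets of $W+1$ tests. We may therefore fix $\varepsilon$ so that
$$\text{for all }\tau\text{ and }\theta,\text{ at most }W\text{ of the numbers }f_a^\tau(\theta)\text{ vanish.}\tag{1}$$
This places no assumption on the data.

### D. Support Tests

Let $J\subseteq\mathcal A$ and let $B\supseteq J^-$ be closed. The two sets may intersect. Define $N(J,B)$ to be the number of $\tau\in\{\pm1\}^B$ for which the system
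$$f_a^\tau(\theta)=0\quad(a\in J),\qquad \tau_bf_b^\tau(\theta)\ge0\quad(b\in B)\tag{2}$$
has a solution, and write $N(J)=N(J,J^-)$. Then $N(\emptyset)=1$, and (1) gives $N(J)=0$ when $|J|>W$. A pattern on $\mathcal A$ includes the predicted labels, so the number of labelings of $x_1,\dots,x_m$ is at most $N(\emptyset,\mathcal A)$.

Take a solution of (2) at which as many of its constraints as possible hold with equality. We call these constraints *support tests*. The support tests and the outcomes of their ancestors almost determine the whole pattern.

**Lemma 1.** *Suppose the depth is at most $L$. For every $I\subseteq\mathcal A$ and every closed $B\supseteq I^-$,*
$$N(I,B)\le(4L)^W\sum_{I\subseteq K\subseteq I\cup B}N(K).$$

The proof is in Appendix B.

## IV. VC DIMENSION BOUNDS

Our main result is the following (proof in Appendix C).

**Theorem 1.** *For every $p$ there is a constant $C$ with the following property. Let $W\ge C$, $2\le L\le\sqrt W$ and $j=\lfloor L/2\rfloor$. Then*
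$$jW\big(\log W-C\log(L\log W)\big)\le d(W,L)\le d_p(W,L)\le jW\big(\log W+C\sqrt{\log L\,\log W}\big).$$
*In particular, if $L=W^{o(1)}$, both maxima equal $(1+o(1))\lfloor L/2\rfloor W\log W$.*

The upper bound allows skip connections and discontinuous activations. The lower bound uses only ReLU units and edges between consecutive layers. Neither extra freedom therefore changes the leading term.

The argument has two parts.

1. Each parameter accounts for at most about $\log P$ labels, and $P\le W^{j}$.
2. There are networks with $j$ wide layers in which almost every parameter stores about $\log W$ labels per wide layer.

The first part applies to every architecture (proof in Appendix B).

**Theorem 2.** *Consider an architecture with $W$ parameters, depth at most $L$, path count $P$, and an activation with $p$ breakpoints. Put $E=L\log(4epL)$. For all $m\ge W$,*
$$\log\Pi(m)\le W\Big(\sqrt{\log(mP/W)}+5\sqrt E\Big)^2.$$
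*Moreover,*
$$\operatorname{VCdim}\le W\Big(\sqrt{\log P}+9\sqrt E\Big)^2 .$$

Thus the VC dimension is at most $(1+o(1))W\log P$ whenever $E=o(\log P)$. For a fixed architecture, the bound on $\Pi(m)$ grows as $m^{W+o(1)}$, whereas the exponent in [1] can be of order $LW$.

To see the idea, note that Lemma 1 reduces the count to systems of at most $W$ equations. The ancestors of those equations may still include almost every unit. We give each test a *mass*, roughly the number of paths that reach its unit, so that all its ancestors together are lighter than it by a factor $\rho$. We then discard only the heaviest equations and apply Lemma 1 again. Lighter equations take the place of the discarded ones, and the others are retained.

The result resembles Bézout's theorem, with mass in the role of degree. Table I lists the costs. There are about $\log(mP/W)/\log\rho+L$ stages, and $\rho$ is chosen so that the last row dominates.

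**TABLE I. Cost of one stage**

| Step | Factor |
|---|---|
| Choose new support tests, weighted by mass | $e^W$ |
| Identify a connected component | $(2L)^W$ |
| Record the outcomes of the support tests | $2^W$ |
| Lower the mass scale by $\rho$ | $\rho^W$ |

If every unit has at most $F$ incoming edges, then $P\le F^{L-1}$. Theorem 2 then gives $O(WL\log(2FL))$ at any width, and for deep networks its leading term is attained (proof in Appendix D).

**Corollary 1.** *Suppose $2\le F\le\sqrt W$, $\log L=o(\log F)$ and $\log W=o(L\log F)$. The largest VC dimension of a ReLU architecture with at most $W$ parameters, depth at most $L$ and fan-in at most $F$ is $(1+o(1))WL\log F$.*

### A. On Limitations and Further Research

Each stage pays $(2L)^W$ because the tests are polynomials of degree up to $L$. When $L$ is a fixed power of $W$, this cost is comparable to the main term, and we do not determine the constant. For the same reason, we do not close the gap between $WL\log(W/L)$ and $WL\log W$ that [1] leaves when $L=W^{1-o(1)}$. It would be interesting to know whether the degree can be paid for only once.

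## V. CONCLUSION

The number of paths through a piecewise linear network bounds its VC dimension with the optimal leading constant. Since the paths are limited by the number of edges, this determines the maximal VC dimension asymptotically at every subpolynomial depth $L\ge2$. Each pair of layers lets a parameter store $\log_2W$ further labels.

## APPENDIX

### A. Background

We use two classical results.

**Milnor's bound [14].** The common zero set in $\mathbb R^W$ of finitely many polynomials of degree at most $L$ has at most $L(2L-1)^{W-1}\le(2L)^W$ connected components.

**Hall's theorem [15].** A finite family of sets has distinct representatives if, for every $h$, any $h$ of the sets have at least $h$ elements in their union.

### B. Theorem 2: The Path Bound

*Proof of Lemma 1.* Let $\tau$ be counted by $N(I,B)$. Among the solutions of (2) with $J=I$, choose $\theta$ so that
$$K=\{a\in I\cup B:\ f_a^\tau(\theta)=0\}$$
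is as large as possible. Then $I\subseteq K$ and $K^-\subseteq B$, and $|K|\le W$ by (1). The point $\theta$ shows that $\tau|_{K^-}$ is counted by $N(K)$.

The pair $(K,\tau|_{K^-})$ determines the algebraic set $\{f_a^\tau=0:\ a\in K\}$. Let $Z$ be its connected component containing $\theta$. We claim that
$$\tau_bf_b^\tau>0\ \text{ on }Z\qquad\text{for every }b\in B\setminus K.\tag{3}$$

Let $Z'\subseteq Z$ be the set where all these inequalities hold weakly. It is closed in $Z$ and contains $\theta$. Every point of $Z'$ solves (2) and makes all the tests in $K$ vanish. By the maximality of $K$, the inequalities in (3) are strict at every such point. Hence $Z'$ is also open in $Z$, so $Z'=Z$ and (3) follows.

Now $\tau$ can be recovered from
$$\big(K,\ \tau|_{K^-},\ Z,\ \tau|_{K\cap B}\big).$$
Pick any $\theta'\in Z$ and process $B$ in an order extending $\prec$. If $b\in K$, its outcome is recorded. Otherwise the outcomes on $\{b\}^-$ are already known. They determine the polynomial $f_b^\tau$, and (3) gives $\tau_b=\operatorname{sign}f_b^\tau(\theta')$.

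For each $K$, the other three entries have at most $N(K)$, $(2L)^W$ and $2^W$ possible values. ∎

**Masses.** Fix $\rho\ge e$. Give every test $a$ at unit $v$ the mass
$$\mu_a=\mu_v=(2p\rho)^{l(v)}P_v>1,$$
and write $\mu(J)=\sum_{a\in J}\mu_a$. We claim that
$$\mu(\{a\}^-)\le\mu_a/\rho.\tag{4}$$
The left side depends only on the unit $v$ of $a$; call it $A_v$. It vanishes in layer $1$. In later layers, induction gives
$$A_v\le\sum_{\text{units }u\to v}(p\mu_u+A_u)\le2p\sum_{\text{units }u\to v}\mu_u\le2p\,(2p\rho)^{l(v)-1}P_v=\mu_v/\rho .$$

**Lemma 2.** *Let $s\ge0$ be an integer. If $\mu_a\le\rho^s$ for every $a\in J$, then*
$$N(J)\le(4eL\rho)^{sW}\prod_{a\in J}\frac{\mu_a}{\rho^s}.$$

*Proof.* We use induction on $s$. For $s=0$ the hypothesis forces $J=\emptyset$, and both sides equal $1$.

Let $s\ge1$. We may assume $|J|\le W$. Put
$$I=\{a\in J:\ \mu_a\le\rho^{s-1}\},\qquad B=J^-.$$
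By (4), every test in $B$ has mass at most $\rho^{s-1}$, and $\mu(B)\le W\rho^{s-1}$. In particular, the induction hypothesis applies to every subset of $I\cup B$.

Dropping the equations in $J\setminus I$ gives $N(J)\le N(I,B)$. Lemma 1 and the induction hypothesis yield
$$
\begin{aligned}
N(J)&\le(4L)^W(4eL\rho)^{(s-1)W}\sum_{I\subseteq K\subseteq I\cup B}\ \prod_{a\in K}\frac{\mu_a}{\rho^{s-1}}\\
&=(4L)^W(4eL\rho)^{(s-1)W}\prod_{a\in I}\frac{\mu_a}{\rho^{s-1}}\prod_{b\in B\setminus I}\Big(1+\frac{\mu_b}{\rho^{s-1}}\Big).
\end{aligned}
$$
The last product is at most $\exp(\mu(B)/\rho^{s-1})\le e^W$. Every test in $J\setminus I$ has mass greater than $\rho^{s-1}$, so
$$\prod_{a\in I}\frac{\mu_a}{\rho^{s-1}}\le\prod_{a\in J}\frac{\mu_a}{\rho^{s-1}}\le\rho^W\prod_{a\in J}\frac{\mu_a}{\rho^{s}}.$$
Substituting these two estimates completes the induction. ∎

*Proof of Theorem 2.* Let $m\ge W$ and $T=\lceil\log_\rho(m\mu_{\rm out}/W)\rceil$. Every hidden unit is an ancestor of the output. By (4), every mass is therefore at most $\mu_{\rm out}\le\rho^T$, and
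$$\mu(\mathcal A)\le2m\mu_{\rm out}\le2W\rho^T.$$
Lemmas 1 and 2 give
$$N(\emptyset,\mathcal A)\le(4L)^W(4eL\rho)^{TW}\prod_{a\in\mathcal A}\Big(1+\frac{\mu_a}{\rho^T}\Big)\le(4e^2L)^W(4eL\rho)^{TW}.$$
Since $\rho\ge e$ and the inputs were arbitrary,
$$\Pi(m)\le(4eL\rho)^{(T+1)W}.$$

Put $H=\log(mP/W)$ and $\lambda=\log(4epL)$, so that $E=L\lambda$. Choose $\rho=2^r$ with
$$r=\max\Big\{\lambda,\sqrt{H\lambda/L}\Big\}.$$
Then $\rho\ge e$ and $\log(2p\rho)\le2r$. Hence $(T+1)r\le H+2Lr+2r\le H+4Lr$, and
$$\frac{\log\Pi(m)}W\le\Big(1+\frac\lambda r\Big)(H+4Lr)\le H+\frac{H\lambda}r+8Lr\le H+9\sqrt{HE}+8E .$$
This is at most $(\sqrt H+5\sqrt E)^2$, which proves the first claim.

For the second claim, suppose that $m=yW$ points are shattered, and put $u=\sqrt y-5\sqrt E$. If $u<0$ there is nothing to prove. Otherwise $m\ge W$, and the first claim together with $\log y\le2\sqrt y$ gives
$$u^2\le\log P+\log y\le\log P+2u+10\sqrt E .$$
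Since $E\ge3$, it follows that $(u-1)^2\le\log P+9E$. Thus $u\le\sqrt{\log P}+4\sqrt E$, so $\sqrt y\le\sqrt{\log P}+9\sqrt E$. ∎

### C. Theorem 1: The Maximal VC Dimension

#### 1) The upper bound

Consider a path $v_1\to\dots\to v_k$ from a first-layer unit to the output, so that $k\le L$. Prepend an input $v_0$ that feeds $v_1$, chosen by a fixed rule. Record the alternate edges
$$(v_{k-2},v_{k-1}),\ (v_{k-4},v_{k-3}),\ \dots$$
These $\lfloor k/2\rfloor$ edges cover $v_1,\dots,v_{k-1}$, so they determine the path. Pad the list with blanks to length $j$. The graph has at most $W-1$ edges, and therefore
$$P\le W^j.$$
Theorem 2 gives
$$d_p(W,L)\le W\big(j\log W+18\sqrt{jE\log W}+81E\big).$$
Since $2\le L\le3j$, we have $E=O_p(j\log L)$. As $\log L\le\log W$, the upper bound follows.

#### 2) Reading bits from a number

Let $\Delta(z)$ be the distance from $z$ to the nearest even integer. For an integer $q\ge2$, we have $\Delta(q\Delta(z))=\Delta(qz)$ and
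$$\Delta(qz)=\sigma(qz)+2\sum_{i=1}^{q-1}(-1)^i\sigma(qz-i)\qquad(0\le z\le1).\tag{5}$$
Formula (5) uses a layer of $q$ units followed by one summing unit, with $3q+1$ parameters in total.

Let $q$ be a power of two, let $t\ge0$, and put $R=t\log q$. To a unit with pre-activation $z$, attach $t$ successive copies of (5), and lower the final bias by $1/2$. If $t=0$, the unit itself is the output. We call this a *reader*. It adds $2t$ layers and $t(3q+1)$ parameters. Its output is a continuous function of $z$ and equals
$$\Delta(2^Rz)-\tfrac12\qquad\text{for }0\le z\le1.\tag{6}$$

Let $Y_R=\{(c+\frac12)2^{-R}:\ c=0,\dots,2^R-1\}$.

**Lemma 3.** *The numbers $\Delta(2^by)-\frac12$, for $0\le b<R$, are nonzero for $y\in Y_R$. Their signs define a bijection from $Y_R$ to $\{\pm1\}^R$.*

*Proof.* The case $R=0$ is trivial. For $R\ge1$, the first sign tells which half of $(0,1)$ contains $y$. The map $y\mapsto\Delta(2y)$ sends each half of $Y_R$ bijectively onto $Y_{R-1}$. For $b\ge1$ we have $\Delta(2^by)=\Delta(2^{b-1}\Delta(2y))$, so induction applies. ∎

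For the rest of the proof, $W$ is sufficiently large, $G=\lceil\log W\rceil$, and $q$ is the largest power of two not exceeding $W/(LG)$. A reader with $t\le L/2$ then has at most $2W/G$ parameters, and
$$\log q\ge\log W-\log(2LG).\tag{7}$$

#### 3) Odd depth

Let $L=2j+1$. Take one first-layer unit with $n$ inputs, weights $y_1,\dots,y_n\in Y_R$ and zero bias. Attach a reader with $t=j$, and let $n=W-1-j(3q+1)$.

Consider the input whose $i$th coordinate is $2^{b-R}$ and whose other coordinates are zero. By (6), the output is $\Delta(2^by_i)-\frac12$. By Lemma 3, these inputs, for $i\in[n]$ and $0\le b<R$, are shattered. Their number is
$$nR=(1-O(1/G))\,jW\log q,$$
and (7) gives the lower bound.

#### 4) Even depth

Let $L=2j$. We build two layers and attach a reader with $t=j-1$, so $R=(j-1)\log q$. Almost every parameter will hold a number in $Y_R$. A further $\beta$ bits will be stored in the choice of the unit that holds it. Set
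$$\beta=\lfloor\log(W/G^7)\rfloor,\qquad U=G^32^\beta,\qquad K=U-U/G,\qquad D=G^2 .$$
Note that $DU\le W/G^2$.

**Lemma 4.** *There is a table of words $c_{v,k}\in\{0,1\}^\beta$, for $v\in[U]$ and $k\in[K]$, with the following property. For any words $\omega_1,\dots,\omega_K\in\{0,1\}^\beta$ there is an injection $\pi:[K]\to[U]$ with $c_{\pi(k),k}=\omega_k$ for all $k$.*

*Proof.* Choose the entries independently and uniformly. If the property fails, Hall's theorem gives $h\ge1$ indices $k$, a word for each of them, and $h-1$ rows $v$ that contain every match to these words.

There are at most $(K2^\beta U)^h\le2^{3Gh}$ such choices. For each choice, at least $U/G$ rows remain. The probability that they contain no match is at most
$$(1-2^{-\beta})^{hU/G}\le e^{-hG^2}.$$
Finally, $\sum_{h\ge1}(2^{3G}e^{-G^2})^h<1$ for large $W$. ∎

Fix such a table.

*The architecture.* Below, $v\in[U]$, $0\le r<D$, $i\in[n]$, $k\in[K]$ and $b\in[\beta]$. The input coordinates are $s_{v,r}$, $\xi_i$, $\zeta_0$ and $\zeta_{i,k,b}$. The single second-layer unit has pre-activation
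$$z=\sum_{v,r}\sigma\Big(s_{v,r}-\sum_i\theta_{v,r,i}\,\xi_i\Big)-\sigma\Big(\zeta_0+\sum_{i,k,b}\kappa_{i,k,b}\,\zeta_{i,k,b}\Big).\tag{8}$$
Multiplying the whole input by a positive number multiplies $z$ by that number.

Counting all weights and biases, (8) has $n(DU+K\beta)+3DU+4$ parameters. Take $n$ as large as the budget $W$ allows after including the reader. Since $K\beta\le DU/G$ and $DU\le W/G^2$,
$$nKD=(1-O(1/G))\,W.\tag{9}$$

*The weights.* Call each triple $(i,k,r)$ a *slot*, and call $u=(k-1)D+r$ its *position*. For fixed $i$, the positions run once through $0,\dots,KD-1$. Give every slot an arbitrary number $y_{i,k,r}\in Y_R$ and an arbitrary word $\omega_{i,k,r}\in\{0,1\}^\beta$.

For each pair $(i,r)$, Lemma 4 provides an injection $\pi_{i,r}$ with
$$c_{\pi_{i,r}(k),k}=\omega_{i,k,r}\qquad(k\in[K]).$$
We say that the first-layer unit $(\pi_{i,r}(k),r)$ *serves* the slot $(i,k,r)$. For fixed $i$, distinct slots are served by distinct units.

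Let $\Lambda$ be a large number. If $(v,r)$ serves the slot $(i,k,r)$ at position $u$, set
$$\theta_{v,r,i}=(1-y_{i,k,r})\,\Lambda^{2u}.$$
Set every remaining $\theta_{v,r,i}$ to $\Lambda^{2KD}$. Writing $c(b)$ for bit $b$ of a word $c$, set
$$\kappa_{i,k,b}=\sum_{k'<k}\ \sum_{r'=0}^{D-1}2^{r'}c_{\pi_{i,r'}(k'),\,k}(b)\ \ge0 .$$

Suppose that $\xi_i=\Lambda^{-h}$ for an integer $0\le h<2KD$, that the other $\xi$ coordinates vanish, and that the $s$ coordinates are fixed and nonnegative. Let $\Lambda\to\infty$. A unit serving no slot with first index $i$ has limit $0$. A unit $(v,r')$ serving such a slot, with position $u'$ and number $y'$, has limit
$$
\begin{cases}
s_{v,r'}&\text{if }2u'<h,\\
\sigma(s_{v,r'}-1+y')&\text{if }2u'=h,\\
0&\text{if }2u'>h.
\end{cases}\tag{10}
$$

We now define $R+\beta$ inputs for the slot $(i,k,r)$ at position $u$. Coordinates not mentioned are zero.

*Inputs that read the number.* Set $\xi_i=\Lambda^{-2u}$, set every $s$ coordinate to $1$, and set $\zeta_0=u$. By (8) and (10),
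$$z\to u+y_{i,k,r}-u=y_{i,k,r}.$$
For each $0\le b<R$, multiply this input by $2^{b-R}$. By (6), the network output tends to $\Delta(2^by_{i,k,r})-\frac12$. By Lemma 3, these $R$ limits are nonzero, and the choice of $y_{i,k,r}$ gives them any desired signs.

*Inputs that read the word.* For $b\in[\beta]$, set
$$\xi_i=\Lambda^{-(2u+1)},\qquad \zeta_{i,k,b}=1,\qquad s_{v,r'}=2^{r'}c_{v,k}(b)\ \text{ for all }v,r'.$$
By (10), only the units serving positions at most $u$ contribute in the limit. Those serving slots with $k'<k$ contribute exactly $\kappa_{i,k,b}$, which the last term of (8) cancels. Hence
$$z\to\sum_{r'=0}^{r}2^{r'}\omega_{i,k,r'}(b).$$
This sum lies in $[2^r,\,2^{r+1}-1]$ if $\omega_{i,k,r}(b)=1$, and in $[0,\,2^r-1]$ otherwise. Multiply the input by $2^{-R}/(2^{r+1}-1)$. By (6), the network output tends to
$$\frac1{2^{r+1}-1}\sum_{r'=0}^r2^{r'}\omega_{i,k,r'}(b)-\frac12 .$$
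This is positive if $\omega_{i,k,r}(b)=1$ and negative otherwise.

*Shattering.* The inputs depend on $\Lambda$ and on the table, but not on the stored numbers and words. Every labeling of the inputs is the sign pattern of the limits for some choice of numbers and words. All limits are nonzero and there are finitely many labelings, so one sufficiently large $\Lambda$ works for all of them.

The network therefore shatters $nKD(R+\beta)$ inputs. By (7), (9) and $\beta\ge\log W-7\log G-1$, this number is at least
$$jW\big(\log W-O(\log(L\log W))\big).$$
This completes the proof of Theorem 1. ∎

### D. Corollary 1: Restricted Fan-In

*Proof.* The hypotheses imply $L\to\infty$ and $F\to\infty$. The upper bound follows from Theorem 2, because $P\le F^{L-1}$ and $E=o(L\log F)$.

For the lower bound, modify the construction for odd depth. Replace its first unit by an $F$-ary summation tree of depth at most $h=\lceil\log W/\log F\rceil=o(L)$. The stored numbers sit on the $n\le W$ input edges, and all other edges of the tree have weight $1$. On the shattered inputs all values are nonnegative, so the ReLU units act as the identity. The tree has $n+O(n/F+h)$ parameters.

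Let $q$ now be the largest power of two not exceeding $F/L$, and attach a reader with $t=L-h-1$. Absorb each intermediate summing unit of the reader into the weights of the next layer. This is valid because its value lies in $[0,1]$. The reader then has $t+1$ layers, fan-in at most $q$, and $O(Lq^2)=O(W/L)$ parameters.

We may thus take $n=(1-o(1))W$. The network shatters $nt\log q=(1-o(1))WL\log F$ inputs. ∎
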